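# Large Basins for Cubic Saddles and the Silent State of a BCM Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract** The risk of a BCM neuron has vanishing Hessian at the zero weight vector, where its leading term is given by the third moments of the input. We ask what fraction of small initial weights is attracted to this silent state. For $N$ nonnegative inputs with generic third moments, the limiting fraction for the averaged equation is at most $2^{-N}$. We show that no exponential bound holds for signed inputs: for every $N\ge2$ there is an open set of cubic forms whose gradient flow carries a fraction at least $N^{-C}$ of all directions to the origin, with $C$ an absolute constant. In the limit of small initial weights, this lower bound passes to the random equation, for bounded stationary ergodic inputs with those third moments and any nonincreasing, nonintegrable gain. For $N=2$ we find the exact supremum of the fraction over generic forms.

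## 1. Introduction

Intrator (1990) applies averaging over an infinite time interval to the learning rule of Bienenstock, Cooper and Munro (1982), and concludes that the weights converge to a local minimum of a quartic risk (see also Intrator and Cooper, 1992). The zero vector, at which the neuron responds to nothing, is always a critical point of this risk. It is not a local minimum unless all third moments of the input vanish. Its Hessian is zero, however, so the theorems on avoidance of unstable points (Pemantle, 1990; Lee et al., 2016) do not apply. In fact it can attract an open set, and the conclusion then fails. How likely is a neuron with $N$ synapses, started from small random weights, to fall silent?

It is known that a degenerate saddle can attract with positive probability. See Pemantle (1991) and Karatapanis (2018) for random processes in one dimension, and Szafraniec (2021) for conditions under which the stable set of an analytic gradient flow has interior. Anandkumar and Ge (2016) give an algorithm which uses third derivatives to escape such saddles. The study of quadratic vector fields through their invariant rays goes back to Markus (1960), and Fox and Tkachev (2026) describe the basins for a special class of cubic forms. We know of no earlier work on how large the basin of a cubic saddle can be as a function of the dimension.

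The simplest examples suggest an exponentially small answer, since each coordinate has to start with the right sign. Our main result, Theorem 3.1, is that the basin can have measure $N^{-C}$, for an open set of forms. Openness matters here. For the degenerate form $m_1^3$ and white inputs, the quartic term of the risk removes the other coordinates, and half of all directions fall silent. For a generic form and small initial weights, the cubic term has to do all the work.

The proof builds an oscillator inside the gradient flow by repeated squaring, and uses it to stabilize an unstable route to the origin. Stabilization by oscillation is the idea of Kapitza (1951) and Meerkov (1980). Assembling a circuit from quadratic interactions of very different strengths is in the spirit of Tao (2016). The added difficulty here is that the field is a gradient, so every interaction acts in both directions.

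Section 2 defines the basin and treats the elementary cases. Section 3 contains the construction, and Section 4 returns to the neuron.

## 2. Formulation and statement of the problem

Let $P$ be a homogeneous cubic polynomial on $R^N$, and consider

$$\dot m=\nabla P(m).\tag{2.1}$$

In the variables $\psi=(1+t)m$ and $\sigma=\log(1+t)$ this becomes

$$d\psi/d\sigma=\psi+\nabla P(\psi).\tag{2.2}$$

We use the following terms.

1. A *trap* is a linearly stable equilibrium of (2.2).
2. $B(P)$ is the set of initial points for which $t\,m(t)$ converges to a trap. It is an open cone, and its points flow to the origin.
3. $b(P)$ is the fraction of the unit sphere lying in $B(P)$. Equivalently, it is the standard Gaussian measure of $B(P)$.
4. $P$ is *generic* if its restriction to the sphere is a Morse function and zero is not a critical value. Such forms are open and dense.

In polar coordinates $m=|m|\theta$, the direction $\theta$ follows the gradient ascent of $P$ on the sphere, up to a change of time, and $(1/|m|)^{\cdot}=-3P(\theta)$. The equilibria of (2.2) other than zero are the points $\theta/(3|P(\theta)|)$ with $\theta$ critical and $P(\theta)<0$. The linearization there has radial eigenvalue $-1$, and its tangential part is a positive multiple of the spherical Hessian. Thus a point lies in $B(P)$ exactly when its direction converges to a nondegenerate local maximum with a *negative* value. In particular $P<0$ on $B(P)$, so $b(P)\le\frac12$.

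For a neuron with input $x$, the relevant form is $P(m)=\frac13E[(x\cdot m)^3]$.

**Proposition 2.1** If $x$ has nonnegative components, then $b(P)\le2^{-N}$. For $P=\frac13\sum\kappa_im_i^3$ with all $\kappa_i\neq0$, we have $b(P)=2^{-N}$.

**Proof:** In the first case $\nabla P=E[(x\cdot m)^2x]$ has nonnegative components, so a solution tending to zero starts in the nonpositive orthant. In the second, $\dot m_i=\kappa_im_i^2$. The only trap is $(-1/\kappa_i)_i$, and it is reached exactly when all $\kappa_im_i(0)<0$. $\diamond$

The second case covers $N$ orthogonal input patterns, and also independent centered inputs with nonzero skewness.

**Proposition 2.2** For $N=2$, $\ \sup_Pb(P)=\frac1{2\pi}\arccos(-\frac13)=0.304\ldots$

**Proof:** Let $f(\phi)=P(\cos\phi,\sin\phi)$, with a trap in the direction $\phi=0$. Since $f(\phi+\pi)=-f(\phi)$, the function $f$ decreases near both ends of $(0,\pi)$, while $f(\pi)>f(0)$. The derivative is a binary cubic, so

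$$f'(\phi)=A\sin\phi\,\sin(\phi-\alpha)\sin(\phi+\beta),\qquad A,\alpha,\beta>0,\quad\alpha+\beta<\pi.$$

The other two local maxima have the positive values $-f(\alpha)$ and $-f(-\beta)$. Hence $b(P)=(\alpha+\beta)/2\pi$. Integration over $(0,\pi)$ gives

$$-2f(0)=A\left[\cos(\alpha+\beta)+\tfrac13\cos(\alpha-\beta)\right].$$

So $f(0)<0$ forces $\cos(\alpha+\beta)>-\frac13$. Taking $\alpha=\beta$ shows that the bound is sharp. $\diamond$

## 3. A basin of polynomial size

**Theorem 3.1** There is an absolute constant $C$ such that, for every $N\ge2$, the inequality $b(P)>N^{-C}$ holds on a nonempty open set of cubic forms on $R^N$.

We first show that it is enough to make a typical solution small in mean square over a finite time. One more coordinate then takes it to the origin.

**Lemma 3.2** Let $F$ be a cubic form on $R^{N-1}$, let $H,T>0$, and put

$$P(X,h)=F(X)-\lambda h\left(\tfrac12|X|^2+\tfrac16h^2\right),\qquad\lambda=\frac2{HT}.$$

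Suppose that a solution $\tilde X$ of $\tilde X'=\nabla F(\tilde X)$ exists on $[0,T]$ and satisfies $\int_0^T|\tilde X|^2\le H^2T$. Then $(\tilde X(0),h_0)\in B(P)$ for every $h_0>2H$.

**Proof:** Solve the linear equation

$$\varphi''=\tfrac14\lambda^2|\tilde X|^2\varphi,\qquad\varphi(0)=1,\quad\varphi'(0)=-\tfrac12\lambda h_0 .$$

As long as $0\le\varphi\le1$ we have $\varphi'\le(1-h_0/H)/T<-1/T$. So $\varphi$ decreases to a simple zero $\tau_0<T$, and $t=\int_0^\tau\varphi^{-2}$ maps $[0,\tau_0)$ onto $[0,\infty)$. The functions $X=\varphi^2\tilde X$ and $h=-2\varphi\varphi'/\lambda$ satisfy

$$\dot X=\nabla F(X)-\lambda hX,\qquad\dot h=-\tfrac12\lambda(h^2+|X|^2),$$

which is (2.1). Since $h>0$ and $X/h\to0$, we get $t(X,h)\to(0,2/\lambda)$. The Hessian of $P$ there is $-2I$, so this point is a trap. $\diamond$

### The construction

Start with $a\in R$, $z\in R^n$ and the form $\frac13a^3-\delta a|z|^2$, where $\delta=1/n$. Put

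$$q=a^2-c|z|^2,\qquad c=\frac1{n+2}.$$

The gradient flow gives $\dot q=2aq$. On the half cone $q=0$, $a>0$, all of $z$ is carried to the origin. For a typical Gaussian $z$ this cone has $a\approx1$, which is not an unlikely value. But the cone is unstable, and deviations grow by a factor exponential in $n$ while $z$ is halved. We shall stabilize it with $O(\log n)$ further coordinates.

From now on $N$ is large, and constants in $O(\cdot)$ are absolute. Set

$$k=\lceil21\log N\rceil,\qquad n=N-2k-8,\qquad\kappa=\tfrac1{100},\qquad\epsilon=\kappa^k,\qquad\zeta=\epsilon^{24}.$$

Then $(3/4)^k\le N^{-6}$ and $N^{-100}\le\epsilon\le N^{-96}$. The amplitudes and frequencies of the oscillator are

$$\eta_0=\epsilon^{20},\qquad\eta_j=\epsilon^{21}\kappa^j\ \ (1\le j\le k),\qquad\Omega_j=2^{j+1-k}\Omega\ \ (0\le j\le k),$$

where $\Omega=\sqrt{504}$. With $\Gamma=1000$, define complex numbers by backward recursion:

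$$\gamma_{k+1}=0,\qquad\gamma_j=1+i\Omega_j/\Gamma-2\kappa^2\bar\gamma_{j+1}.\tag{3.1}$$

They satisfy $|\gamma_j|\le1.1$.

The new coordinates are $L=(y,v,V,w_1,\dots,w_k)$, where $y,v$ are real and the others are complex. Their real dimension is $d=2k+4$. Write $X=(a,z,L)$, abbreviate $w_0=\eta_0a+iy$, and define the cubic form

$$\begin{aligned}
Q(X)={}&\tfrac13a^3-\delta a\left(|z|^2+|L|^2\right)\\
&+\eta_0\Omega_0a^2y+\Gamma\sum_{j=1}^k\Big[\frac{\eta_j}{\eta_{j-1}^2}\,\mathrm{Re}(\gamma_j\bar w_jw_{j-1}^2)-\tfrac12a|w_j|^2\Big]\\
&+3vq-17av^2-\tfrac{17}4a|V|^2+\frac{15}{\eta_{k-1}}\,v\,\mathrm{Re}(\bar w_{k-1}V)-\frac{51}{4\eta_k}\,\mathrm{Re}(\bar w_kV^2).
\end{aligned}$$

The second line is the oscillator: $w_0$ turns very slowly, and each $w_j$ turns twice as fast as $w_{j-1}$. The third line uses the last two of these to control $q$.

Let $\xi$ be the vector with $a=1$, $w_j=\eta_j$ for $1\le j\le k$, and all other coordinates zero.

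**Lemma 3.3** Let $z_0\in R^n$ satisfy $a_0:=\sqrt c\,|z_0|\in[\frac12,2]$. Suppose that $|X(0)-a_0\xi-z_0|\le\zeta$, and that on an interval $[0,t_*]\subset[0,n^2]$

$$\dot X=\nabla Q(X)+f(t),\qquad|f|\le\zeta a^2.$$

Then on this interval

$$\frac1{4n}\le a\le3,\qquad|L|=O(\eta_0a),\qquad|X|^2\le2na^2,\qquad\int_0^{t_*}|X|^2dt\le6n^2.$$

**Proof:** Use the time $s=\int_0^ta\,dt$, and the variables

$$p=\frac q{2a^2},\quad\nu=\frac va,\quad U=e^{-i\Omega s}\frac Va,\quad Y=\frac y{\eta_0a},\quad W_j=\frac{w_j}{\eta_ja}.$$

Thus $W_0=1+iY$. Put $Z=(p,\nu,\mathrm{Re}\,U,\mathrm{Im}\,U)$ and $e_j=W_j-e^{i\Omega_js}$. Initially $Z=O(\zeta)$, while $Y$ and the $e_j$ are $O(\epsilon^2)$. We work on the maximal interval on which $a>0$ and

$$|Z|\le\epsilon^{23},\qquad|Y-\Omega_0s|\le\epsilon,\qquad|e_j|\le1/n\quad(0\le j\le k),\tag{3.2}$$

and show that these bounds improve. They imply $|L|=O(\eta_0a)$. For complex coordinates we use the real gradients $\nabla_w\mathrm{Re}(\bar wA)=A$ and $\nabla_w\mathrm{Re}(\bar Aw^2)=2A\bar w$.

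*The variable $a$.* We have $\dot a=a^2-\delta|z|^2+6av+O(\zeta a^2)$, because the remaining terms of $\partial_aQ$ are $O(\eta_0^2a^2)$. Also $\delta|z|^2=(1+2\delta)(1-2p)a^2$. Hence

$$\dot a/a^2=-2\delta+O(|Z|+\zeta)\in[-3\delta,-\delta].\tag{3.3}$$

It follows that $1/(4n)\le a\le3$, $\ s\le3n^2$, and $\int a^2dt\le3n$. When a coordinate of $L$ is divided by $a$, the term $-2\delta$ in (3.3) cancels the force $-2\delta aL$ from the first line of $Q$.

*The oscillator.* The summand $j=1$ contributes $O(\eta_1^2/\eta_0^2)$ to $dY/ds$, and $f$ contributes $O(\zeta/\eta_0)$. So $dY/ds=\Omega_0+O(\epsilon^2)$. This gives

$$|Y-\Omega_0s|=O(n^2\epsilon^2)=o(\epsilon),\qquad|e_0|\le\epsilon+(\Omega_0s)^2=O(4^{-k}n^4).$$

For $1\le j\le k$,

$$\frac{dW_j}{ds}=\Gamma\left(-W_j+\gamma_jW_{j-1}^2+2\kappa^2\bar\gamma_{j+1}W_{j+1}\bar W_j\right)+O(\epsilon^2).$$

The error includes $O(\zeta/\eta_k)$ from $f$ and $O(|Z|^2/\eta_k^2)$ from the third line of $Q$; recall that $\eta_k=\epsilon^{22}$. By (3.1), the functions $e^{i\Omega_js}$ solve these equations without the error. So the upper right derivative satisfies, with $e_{k+1}=0$,

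$$D^+|e_j|\le\Gamma\big(-|e_j|+2.4|e_{j-1}|+0.01(|e_j|+|e_{j+1}|)\big)+O(\epsilon^2).$$

Let $\mathcal E=\max_{1\le j\le k}3^{-j}|e_j|$. Whenever $\mathcal E\ge|e_0|$, we get $D^+\mathcal E\le-0.16\,\Gamma\mathcal E+O(\epsilon^2)$. Therefore $\mathcal E=O(4^{-k}n^4)$, and

$$|e_j|=O\big((3/4)^kn^4\big)=O(n^{-2}).$$

*The control.* From $\dot z=-2\delta az-6cvz+O(\zeta a^2)$ and the equation for $a$,

$$\dot q=2aq+12v(a^2+c^2|z|^2)+O(\zeta a^3).$$

Since $\Omega_{k-1}=\Omega$ and $\Omega_k=2\Omega$, we obtain, up to errors $O(|Z|/n+\zeta)$,

$$\frac{dp}{ds}=2p+6\nu,\qquad\frac{d\nu}{ds}=6p-34\nu+15\,\mathrm{Re}\,U,\qquad\frac{dU}{ds}=15\nu-\tfrac{17}2U-\tfrac{51}2\bar U-i\Omega U.$$

That is, $dZ/ds=MZ+O(|Z|/n+\zeta)$, with

$$M=\begin{pmatrix}2&6&0&0\\6&-34&15&0\\0&15&-34&\Omega\\0&0&-\Omega&17\end{pmatrix},\qquad\det(\lambda I-M)=(\lambda+1)^3(\lambda+46).$$

A symmetric matrix with a positive diagonal entry cannot be stable. Here the rotation supplies the skew entries which make $M$ stable. A quadratic Lyapunov function for $M$ absorbs the error $O(|Z|/n)$, and gives $|Z|=O(\zeta)=o(\epsilon^{23})$.

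All the bounds in (3.2) have improved, so they hold up to $t_*$. Finally $|z|^2=(n+2)(1-2p)a^2$, which gives $|X|^2\le2na^2$ and hence the integral bound. $\diamond$

### Preparing the initial point

Lemma 3.3 needs $d+1$ coordinates to start within $\zeta$ of prescribed values. The probability of this is smaller than any power of $N$. Two more real coordinates $u,g$ will set $d$ of them automatically.

Let $\Pi$ be the orthogonal projection onto the $d$-dimensional subspace perpendicular to $\xi$ and to the $z$-space. Define

$$F(X,u,g)=Q(X)-\tfrac12K_1u|\Pi X|^2-\tfrac12K_2gu^2,\qquad K_1=\epsilon^{-26},\quad K_2=\epsilon^{-25}.$$

First $u$ will damp $\Pi X$, and then $g$ will damp $u$. Put $D=\sqrt{2d}$.

**Lemma 3.4** Write $X(0)=\tilde a\xi+z_0+\Pi X(0)$ and $a_0=\sqrt c\,|z_0|$. Assume that

$$a_0\in[\tfrac12,2],\quad|\tilde a-a_0|\le\tfrac12\zeta,\quad|\Pi X(0)|\le D,\quad u(0)\in[2D,3D],\quad g(0)\in[6D,7D].\tag{3.4}$$

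Then the gradient flow of $F$ from this point exists on $[0,n^2]$, and

$$\int_0^{n^2}\left(|X|^2+u^2+g^2\right)dt\le64D^2n^2.$$

**Proof:** Every monomial of $Q$ containing $a$ or a component of $z$ has coefficient $O(1)$. Every monomial containing a component of $w_j$ has coefficient $O(1/\eta_j)$. The variable $z$ enters only through $|z|^2$, and there are $O(k)$ other monomials. Hence the third derivative of $Q$ has norm $O(k\epsilon^{-22})$, and its contraction with a unit vector in $\ker\Pi$ has norm $O(k)$.

Put $\ell=|\Pi X|$. While $|X|\le3\sqrt n$, it follows that

$$|(I-\Pi)\dot X|=O(n^2),\qquad D^+\ell\le-K_1u\ell+n\epsilon^{-22}\ell^2+O(n^2).$$

The other two equations are

$$\dot u=-K_2gu-\tfrac12K_1\ell^2,\qquad\dot g=-\tfrac12K_2u^2.$$

Let $t_0=n/K_1$ and $t_1=n/K_2$. Up to time $t_1$, the vector $(I-\Pi)X$ moves by $O(n^3\epsilon^{25})=o(\zeta)$. Together with the bounds on $\ell$ below, this keeps $|X|<3\sqrt n$. We use a continuity argument on each of three intervals.

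*On $[0,t_0]$.* While $u\ge D$, $\ell\le2D$ and $g\ge4D$, we have

$$\ell\le De^{-K_1Dt/2}+O(n^2/K_1).$$

The decrease of $u$ is then at most $D/2+o(1)$, and that of $g$ is $o(1)$. So the assumed bounds persist, and $\ell(t_0)=O(n^2/K_1)$.

*On $[t_0,t_1]$.* While $\ell\le\zeta$ and $g\ge4D$, we have

$$-\epsilon^{47}=-K_1\zeta^2/K_2\le u\le3De^{-4DK_2(t-t_0)}.$$

Thus $-K_1u\le1$ and $D^+\ell=O(n^2)$, so $\ell=o(\zeta)$. The decrease of $g$ is at most $9D/16+o(1)$. The assumed bounds again persist, and at time $t_1$

$$|X-a_0\xi-z_0|\le\zeta,\qquad|u|\le2\epsilon^{47},\qquad g\ge5D.$$

*On $[t_1,n^2]$.* Put $f=-K_1u\,\Pi X$. While $|f|\le\zeta a^2$ and $g\ge4D$, Lemma 3.3 applies. It gives $\ell\le|X-a\xi-z|=O(\eta_0a)$, and so

$$|u|\le2\epsilon^{47}+O(K_1\eta_0^2/K_2)=O(\epsilon^{39}).$$

Hence $|f|=O(\epsilon^{33}a)=o(\zeta a^2)$, because $a\ge1/(4n)$. The decrease of $g$ is $o(1)$. So the solution stays bounded and these estimates hold up to time $n^2$.

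The required integral is at most $6n^2+49D^2n^2+o(1)\le 64D^2n^2$. $\diamond$

**Proof of Theorem 3.1:** Let $N$ be large. The form $F$ has $1+n+d+2=N-1$ variables. Apply Lemma 3.2 with $T=n^2$ and $H=8D$. By Lemma 3.4, the basin $B(P)$ contains every point satisfying (3.4) and $h>16D$.

Under the standard Gaussian measure, the variables $z_0,\ \tilde a|\xi|,\ \Pi X,\ u,\ g,\ h$ are independent standard Gaussians.

- The condition on $a_0$ has probability tending to one.
- Given such a $z_0$, the condition on $\tilde a$ has probability at least a constant times $\zeta$.
- The condition on $\Pi X$ has probability at least $\frac12$, by Markov's inequality.
- The conditions on $u,g,h$ have probability at least $e^{-O(D^2)}$.

Since $\zeta\ge N^{-2400}$ and $D^2=O(\log N)$, we get $b(P)>N^{-C}$. Proposition 2.1 covers the finitely many remaining $N\ge2$, after increasing $C$.

Convergence of a given solution of (2.2) to a linearly stable equilibrium persists under small changes of $P$. By Fatou's lemma $b$ is lower semicontinuous, so the set $\{b>N^{-C}\}$ is open. $\diamond$

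## 4. An application to the silent state of a BCM neuron

Let $x(t)$ be a bounded, measurable, stationary ergodic process in $R^N$. Stationary processes with Type II mixing, at any rate, are ergodic. With $\Theta_m=E[(x\cdot m)^2]$, the equation studied by Intrator (1990) is

$$\dot m=\mu(t)\left[(x\cdot m)^2-\tfrac43(x\cdot m)\Theta_m\right]x.\tag{4.1}$$

Its average is

$$\dot{\bar m}=-\mu(t)\nabla\mathcal R(\bar m),\qquad\mathcal R(m)=-P(m)+\tfrac13\Theta_m^2,\qquad P(m)=\tfrac13E[(x\cdot m)^3].\tag{4.2}$$

Assume that $\mu$ is positive and nonincreasing on $[0,\infty)$, and that $\tau(t)=\int_0^t\mu\to\infty$. A constant gain is allowed. Start both equations at $r\theta$, where $r>0$ and $\theta$ is uniform on the unit sphere and independent of the input.

**Theorem 4.1** Under these assumptions,

$$\liminf_{r\to0}\Pr\{m(t)\to0\}\ge b(P),$$

and the same holds for $\bar m$. If $P$ is generic, then $\lim_{r\to0}\Pr\{\bar m(t)\to0\}=b(P)$.

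**Proof:** Define the quadratic map

$$\Xi_t(m)=\int_0^t\mu(s)\left[(x(s)\cdot m)^2x(s)-\nabla P(m)\right]ds.$$

The ergodic theorem and integration by parts give $\|\Xi_t\|=o(\tau(t))$ almost surely. So, with $A(t)=1/r+\tau(t)$,

$$\vartheta_r:=\sup_{t\ge0}\frac{1+\|\Xi_t\|}{A(t)}\longrightarrow0\quad\text{as }r\to0,\text{ almost surely.}$$

Fix such an input path and a direction $\theta\in B(P)$. Let $\psi$ solve (2.2) from $\theta$, and put $K=1+\sup|\psi|$. Use the variables

$$\tilde\psi=A\,(m-\Xi_t(m)),\qquad\sigma=\log(1+r\tau).$$

As long as $A|m|\le K$, differentiation gives

$$\tilde\psi=Am+O(\vartheta_r),\qquad d\tilde\psi/d\sigma=\tilde\psi+\nabla P(\tilde\psi)+O(\vartheta_r),\qquad\tilde\psi(0)=\theta.$$

Here the constants depend only on $K$ and the bound on $x$.

Since $\psi$ converges to a linearly stable equilibrium, $|\tilde\psi-\psi|$ is uniformly small for small $r$. This follows from Gronwall's inequality on a finite interval, and a local quadratic Lyapunov function afterwards. The bound $A|m|\le K$ therefore never fails, and $m(t)\to0$. Fatou's lemma gives the first assertion. For $\bar m$, repeat the argument with $\Xi_t=0$.

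Now let $P$ be generic. By the stable manifold theorem, almost every direction converges under (2.1) to a local maximum on the sphere. If such a direction is not in $B(P)$, the maximum is positive, so $P$ becomes positive at a finite time. In the time $r\tau$, the vector $\bar m/r$ converges on compact intervals to this solution of (2.1). Hence for small $r$ the risk $\mathcal R(\bar m)$ becomes negative. It cannot increase, and $\mathcal R(0)=0$, so $\bar m$ does not tend to zero. Bounded convergence completes the proof. $\diamond$

**Corollary 4.2** For every $N\ge2$ there is a law on finitely many patterns in the unit ball, with mean zero, covariance a positive multiple of the identity, and generic $P$, which has the following property. The origin is not a local minimum of the risk, and yet

$$\liminf_{r\to0}\Pr\{m(t)\to0\}>N^{-C}$$

for every stationary ergodic input with this marginal and every gain as above. The same inequality holds for all bounded input laws whose third moments are sufficiently close to those of this law.

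**Proof:** Choose a generic $P$ from Theorem 3.1. Cubes of linear forms span the cubic forms, and signs can be absorbed, so $3P(m)=\sum_i(x_i\cdot m)^3$ for finitely many $x_i$. Put unit mass at each $x_i$.

Adding mass $8$ at a point $x'$ and mass $1$ at $-2x'$ changes the first moment by $6x'$ and leaves the third moments alone. Use this to make the first moment zero. Then add pairs $\pm x''$ to make the second moment a positive multiple of the identity.

Normalizing the mass and shrinking the support multiply $P$ by a positive constant, which does not change $b(P)$. Since $P\ne0$, the origin is not a local minimum of $\mathcal R$. Theorem 4.1 and the openness in Theorem 3.1 give the result. $\diamond$

## 5. Summary

For generic third moments, the probability that the averaged BCM neuron falls silent from small isotropic weights tends to $b(P)$. In the same limit, $b(P)$ is a lower bound for the random equation. It is at most $2^{-N}$ for nonnegative inputs, but it can exceed $N^{-C}$ for centered white inputs. Its supremum is $0.304\ldots$ for $N=2$.

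For larger $N$ we have proved only that the supremum lies between $N^{-C}$ and $\frac12$. Our exponent $C$ is large, and we have not determined whether the supremum tends to zero.
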